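\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Interactive Robust Optimization by Pairwise Comparisons]{Interactive Robust Linear Optimization with a Nearly Linear Number of Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karimi, Moazeni and Tun\c{c}el solve uncertain linear programs by asking a decision maker for supergradients of an unknown concave utility function. Their convergence theorem assumes a bounded number of driving factors. We allow any number of factors, provided that the utility is a sum of concave functions of at most $k$ factors each. We also replace the supergradients by yes/no comparisons of two alternatives, one of which carries a side payment. For a linear program with $n$ variables and $m$ constraints, our randomized algorithm reaches relative accuracy $\epsilon$ after $O(kn\ln^7(m/\epsilon))$ comparisons. For bounded $k$, this is optimal up to logarithmic factors, and it improves the bound of order $\min\{n^2,m\}$ given by cutting-plane and decomposition methods.
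\end{abstract}
\maketitle

\section{Introduction}\label{intro}

The data of a linear program that supports a real decision are seldom exact, and the decision maker (DM) is often unable to describe an uncertainty set in advance. Karimi, Moazeni and Tun\c{c}el \cite{KMT} proposed replacing this description by a dialogue. The DM's attitude to profit and risk is modeled by an unknown concave utility function $U$ of the slack variables. The optimizer proposes weighted analytic centers and learns about $U$ from the reactions. The scarce resource in this process is the attention of the DM.

Suppose that $U$ depends on $r$ slack variables, called \emph{driving factors}, which range over a polytope of dimension $d$. Let $\epsilon$ be the required accuracy, and let $\tilde O$ hide powers of $\ln(r/\epsilon)$. The following approaches are available.
\begin{itemize}
\item \textbf{Cutting planes in the weight space:} for $r=O(1)$, the algorithm of \cite{KMT} finds an acceptable solution from $O(\ln(1/\epsilon))$ supergradients \cite[Theorem 4.2]{KMT}. There, $\epsilon$ is the radius of a ball of acceptable weights. The supergradients are to be estimated from comparisons of nearby slack vectors \cite[Section 4.3.2]{KMT}, but that step is not covered by the theorem.
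\item \textbf{General cutting-plane methods:} for an arbitrary concave function, $\Theta(d\ln(1/\epsilon))$ supergradients are necessary and sufficient in the worst case. See \cite{BGP}, and \cite{OG} for recent refinements. Each supergradient consists of $d$ numbers.
\item \textbf{Methods that use function values:} $\tilde O(d^2)$ values suffice \cite{Protasov,LSV}. In the related membership model, the quadratic dependence is known to be nearly optimal \cite{Vempala}.
\item \textbf{Decomposition methods:} if $U$ is a sum of functions of small groups of factors, the method of Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong} asks for the supergradient of one group at a time. The number of requests is nearly linear in the total size of the groups, and they show that this is nearly optimal for requests of that kind.
\end{itemize}

\subsection{Some limitations of the existing guarantees}
A DM who cares about robustness cares about the slack of every uncertain constraint. Such a DM has many driving factors, often far more than there are decision variables, so the assumption $r=O(1)$ fails. On the other hand, these factors usually interact only within small groups. Additivity across attributes is a standard model in multi-attribute utility theory \cite{KR}, and every utility function in the experiments of \cite{KMT} is a sum of functions of one or two slacks.

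For such a DM, the methods above request about $\min\{d^2,r\}$ numbers. Describing the solution takes only $d$ numbers. It is natural to ask whether the whole dialogue can be that short.

\subsection{Contributions and outline}
We show that it can, up to logarithmic factors. If $U$ is a sum of concave functions of at most $k$ factors each, then $\tilde O(kd)$ pairwise comparisons suffice (Theorem \ref{main}). The number of groups enters only through a logarithm. No smoothness, strong concavity or monotonicity is assumed. This extends the convergence theorem of \cite{KMT} from one group of $k=O(1)$ factors to any number of such groups, and it includes the cost of estimating the supergradients. For $k=O(1)$, the bound is optimal up to logarithmic factors (Theorem \ref{lower}). The price is randomization, a higher power of the logarithm, and the assumption that the DM can weigh a change of slacks against a payment.

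Our algorithm elicits a full supergradient only $O(\ln(r/\epsilon))$ times. We call the latest one the \emph{anchor}. At every other point, it asks how the supergradient of a single random group differs from the anchor. Such a sample does not justify a cut, so we use it to tilt a log-concave measure. A small hinge in the tilt forces the measure to contract. The key observation is that additivity bounds the sum of all the hinges at the optimum by the error of the anchor (Lemma \ref{exchange}).

Several ingredients come from earlier work. Correcting a stored gradient by a sampled difference is the variance reduction of Johnson and Zhang \cite{JZ}, and sampling according to the size of the difference appears in \cite{CJST}. Exponential weights on a convex set go back to Cover \cite{Cover}. Measuring an unbiased estimate in a local norm is an idea of Abernethy, Hazan and Rakhlin \cite{AHR}. We take finite differences at a randomly perturbed point as in \cite{LSV}. Groups are sampled by means of Indyk's Cauchy projections \cite{Indyk}, in the spirit of $\ell_1$-sampling \cite{MW}.

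Section \ref{setup} states the model. Section \ref{approach} contains the two inequalities on which the approach rests. Section \ref{alg} presents the algorithm, implements it with comparisons, and proves the upper and lower bounds. Two examples are given in Section \ref{examples}, and Section \ref{con} discusses what remains open. Two routine probabilistic estimates are proved in Appendix \ref{app}.

\section{Model, notation, and assumptions}\label{setup}

Let $\mathcal F:=\{x\in\R^n: Ax\le b\}$ be bounded with nonempty interior, where $A$ has $m$ nonzero rows, and let $s:=b-Ax$. As in \cite{KMT}, the objective function and any other linear quantity of interest are appended to the constraints, so that every driving factor is a slack variable. Write $z:=(s_1,\ldots,s_r)$ for the vector of driving factors, where $1\le r\le m$. Let $Q\subset\R^r$ be the polytope of factor vectors of feasible points, and put
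\[
d:=\dim Q\le\min\{n,r\}.
\]
Let $\mathcal B$ be the smallest box that contains $Q$. We make three assumptions.
\begin{enumerate}
\item There is a known partition $J_1,\ldots,J_N$ of $\{1,\ldots,r\}$ into \emph{groups} of size at most $k$ such that
\begin{equation}\label{additive}
U(z)=\sum_{j=1}^N U_j(z_{J_j}),\qquad z\in\mathcal B,
\end{equation}
where the $U_j$ are unknown continuous concave functions.
\item We know a number $V>0$ with $\max_{\mathcal B}U-\min_{\mathcal B}U\le V$.
\item The DM answers \emph{comparisons}: given $z,z'\in\mathcal B$ and a payment $\theta\in\R$, the DM says whether $U(z')+\theta\ge U(z)$.
\end{enumerate}
The groups are disjoint only as sets of slack variables. Their dependence on $x$ may overlap arbitrarily, and a constraint may be repeated in several groups. If the objective value enters the utility linearly, as in the construction of \cite[Theorem 3.1]{KMT}, then the payment is just a change in the objective value. As in \cite[Section 4.3.2]{KMT}, the alternatives that we present need not belong to $Q$, but they are small perturbations of points of $Q$.

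Fix $\epsilon\in(0,1/2)$ and put $L:=\ln(2r/\epsilon)$. A feasible solution is \emph{acceptable} if its factor vector satisfies $U(z)\ge\max_QU-\epsilon V$.

We rescale the factors so that $\mathcal B=[0,1]^r$, and we work with the convex function $f:=-U/V$, which varies by at most $1$ on $\mathcal B$. Let $\bar z$ be the centroid of $Q$. By Minkowski's inequality for centroids, its coordinates lie in $[\frac1{d+1},\frac d{d+1}]$. Define
\[
K:=\Bigl(1-\frac\epsilon2\Bigr)Q+\frac\epsilon2\bar z,\qquad a:=\frac{\epsilon}{2(d+1)},\qquad \Lambda:=\frac{2r}{a},
\]
and let $z^*$ minimize $f$ on $K$. Then $K\subseteq[a,1-a]^r$, and convexity gives
\begin{equation}\label{shrink}
f(z^*)\le\min_Qf+\epsilon/2.
\end{equation}
Every subgradient $g$ of $f$ at a point of $[a/2,1-a/2]^r$ has entries of absolute value at most $2/a$. Hence $\|g\|_1\le\Lambda$.

We write $y_+:=\max\{y,0\}$ and $y_-:=\max\{-y,0\}$. Volumes and densities on $K$ refer to its affine hull. We use the constants
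\begin{equation}\label{constants}
\kappa:=2^{-11},\qquad \eta:=\kappa/1500,\qquad \zeta:=2^{-29}\epsilon,
\end{equation}
which we have not tried to optimize.

\section{A sampling based approach and weighted analytic centers}\label{approach}

We search in $K$, which amounts to searching among weighted analytic centers. Indeed, $K$ lies in the relative interior of $Q$, so every $z\in K$ is the factor vector of an interior point $x$ of $\mathcal F$. Fix $y>0$ with $A^\top y=0$ and $b^\top y=1$, which exists because $\mathcal F$ is bounded and has an interior point. The weights $w_i:=y_i(b-Ax)_i$ are positive and sum to $1$. Since $A^\top y=0$, the point $x$ maximizes $\sum_iw_i\ln s_i$, that is, $x$ is the $w$-center of $\mathcal F$.

Table \ref{table} compares the resulting method with the earlier ones.

\begin{table}[ht]
\caption{Information requested from the DM.}\label{table}
\renewcommand{\arraystretch}{1.3}
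\begin{tabular}{l|l|l}
\textbf{Method}&\textbf{Utility function}&\textbf{Requests}\\\hline
Weight space \cite{KMT}&$O(1)$ factors in total&$O(\ln(1/\epsilon))$ supergradients\\
Function values \cite{Protasov,LSV}&arbitrary concave&$\tilde O(d^2)$ values\\
Decomposition \cite{Dong}&groups of at most $k$ factors&$\tilde O(r)$ group supergradients\\
Theorem \ref{main}&groups of at most $k$ factors&$\tilde O(kd)$ comparisons
\end{tabular}
\end{table}

\subsection{An inequality for additive utility functions}

\begin{definition}
A \emph{reading} is a pair $(\mu,g)\in K\times\R^r$ with $\|g\|_1\le\Lambda$ and
\begin{equation}\label{reading}
f(z)\ge f(\mu)+\ip g{z-\mu}-\zeta,\qquad\forall z\in\mathcal B.
\end{equation}
Its \emph{residual} is $X(\mu,g):=\ip g{\mu-z^*}+2\zeta$.
\end{definition}

The algorithm never learns a residual. Putting $z=z^*$ in \eqref{reading} shows that
\begin{equation}\label{residual}
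0\le f(\mu)-f(z^*)\le X(\mu,g)\le2\Lambda.
\end{equation}
Let $(p,\gamma)$ be a reading, the anchor, and let $(\mu,g)$ be another reading. We split the cut $\ip g{z-\mu}$ into the $N+1$ affine functions
\begin{equation}\label{split}
\ell_0(z):=\ip\gamma{z-\mu},\qquad
\ell_j(z):=\sum_{i\in J_j}(g_i-\gamma_i)(z_i-\mu_i),\quad j\in\{1,\ldots,N\}.
\end{equation}
The individual values $\ell_j(z^*)$ can be much larger in absolute value than both residuals. The next lemma shows that they are nevertheless small on one side. It is the only place where we use \eqref{additive}.

\begin{lemma}\label{exchange}
Let $X$ and $X'$ be the residuals of $(p,\gamma)$ and $(\mu,g)$, respectively. Then
\[
\sum_{j=0}^N\ell_j(z^*)=2\zeta-X',\qquad
\sum_{j=1}^N\ell_j(z^*)_+\le X,\qquad
\ell_0(z^*)_-\le X+X'.
\]
\end{lemma}

\begin{proof}
The equality is the definition of $X'$. Let $I:=\{j\ge1:\ell_j(z^*)>0\}$. Let $z^1$ agree with $z^*$ on the groups in $I$ and with $\mu$ on the other groups. Let $z^2$ agree with $\mu$ on the groups in $I$ and with $z^*$ on the others. Both points are in $\mathcal B$, and $z^1+z^2=z^*+\mu$. By \eqref{additive} and two applications of \eqref{reading},
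\begin{align*}
f(z^*)+f(\mu)&=f(z^1)+f(z^2)\\
&\ge f(\mu)+\ip g{z^1-\mu}+f(p)+\ip\gamma{z^2-p}-2\zeta.
\end{align*}
Since $z^2-p=(z^*-p)-(z^1-\mu)$ and $f(z^*)\le f(p)$, we obtain
\[
\sum_{j=1}^N\ell_j(z^*)_+=\ip{g-\gamma}{z^1-\mu}\le f(z^*)-f(p)+\ip\gamma{p-z^*}+2\zeta\le X.
\]
Finally, $-\ell_0(z^*)=X'-2\zeta+\sum_{j\ge1}\ell_j(z^*)\le X'+X$.
\end{proof}

\subsection{Soft cuts}
A cut through the center of gravity removes a fixed fraction of the volume. The following lemma is the analogue for a tilt with a hinge. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{tilt}
Let $\nu$ be a log-concave probability measure on $K$. Let $Y$ be an affine function with mean $0$ and standard deviation $\sigma$ under $\nu$. If $\beta\ge0$ and $\beta\sigma\le\eta$, then, for either choice of sign,
\[
\int\exp\bigl(-\beta(Y+\kappa Y_\pm)\bigr)\,d\nu\le\exp(-\kappa\beta\sigma/16).
\]
\end{lemma}

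\section{The algorithm}\label{alg}

We first describe the algorithm in terms of an abstract exchange with the DM. We then carry out this exchange by comparisons, and finally count the comparisons.

\subsection{A soft cutting-plane algorithm in the factor space}\label{abstract}
The algorithm keeps an anchor $(p,\gamma)$ and a \emph{level} $G\ge\epsilon$. The level serves as a guess of the residual of the anchor, up to a constant factor.

\begin{definition}\label{interview}
Let $\nu$ be a log-concave probability measure on $K$ with mean $\mu$. An \emph{interview} at $\nu$ first fixes a reading $(\mu,g)$, affine functions $Y_0,\ldots,Y_N$ that vanish at $\mu$, positive probabilities $q_0,\ldots,q_N$ with sum $1$, and a number $\Theta$. Let $\sigma_j$ be the standard deviation of $Y_j$ under $\nu$, let $\sigma:=\sum_{j=0}^N\sigma_j$, and let $\ell_j$ be as in \eqref{split}. We require that
\begin{gather}
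\sum_{j=0}^N\max_K|Y_j-\ell_j|\le\zeta,\label{I1}\\
\sigma_j\le q_j\Theta,\qquad\forall j\in\{0,\ldots,N\},\label{I2}\\
G\le\Theta\le16(G+\sigma).\label{I3}
\end{gather}
The interview then draws an index $j$ with probability $q_j$, and reports only $\Theta$, $j$, $q_j$ and $Y_j$.
\end{definition}

Interviews always exist. We may take a subgradient $g$ at $\mu$ and put
\begin{equation}\label{exact}
Y_j:=\ell_j,\qquad\Theta:=G+\sigma,\qquad q_j:=\frac{\sigma_j+G/(N+1)}{\Theta}.
\end{equation}
With every interview we associate the convex functions
\[
\varphi_0:=Y_0+\kappa(Y_0)_-,\qquad\varphi_j:=Y_j+\kappa(Y_j)_+,\quad j\in\{1,\ldots,N\}.
\]
Their hinges are on the sides that Lemma \ref{exchange} controls. Let
\[
T:=\bigl\lceil2^{25}\eta^{-1}d\ln(\Lambda/\zeta)\bigr\rceil=O(dL),\qquad
R:=\bigl\lceil\log_{4/3}\bigl(2^{16}\sqrt{\Lambda/\epsilon}\bigr)\bigr\rceil=O(L).
\]

\medskip
\noindent\textbf{Factor-space Algorithm:}
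\begin{itemize}
\item Step 1: Take a reading at $\bar z$ as the anchor, and set $G:=\Lambda$.
\item Step 2: Start a \emph{round}. Let $\nu_1$ be the uniform probability measure on $K$.
\item Step 3: For $t=1,\ldots,T$, hold an interview at $\nu_t$. If it reports $\Theta$, $j$, $q_j$ and $Y_j$, put
\[
\psi_t:=\frac{\eta\,\varphi_j}{q_j\Theta},
\]
and let $\nu_{t+1}$ be the probability measure proportional to $e^{-\psi_t}\nu_t$.
\item Step 4: Select one of these $T$ interviews uniformly at random. If it has $\Theta\le32G$, then \emph{accept}: make its reading the anchor and replace $G$ by $\max\{G/4,\epsilon\}$. Otherwise \emph{reject}: keep the anchor and replace $G$ by $4G$.
\item Step 5: If fewer than $R$ rounds have been made, go to Step 2. Otherwise, return a weighted analytic center whose factor vector is the point $p$ of the anchor, and \textbf{stop}.
\end{itemize}

Every $\psi_t$ is convex, so every $\nu_t$ is log-concave. The next proposition describes one round.

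\begin{proposition}\label{round}
Condition on the history before a round. Let $G$ be the level and $X$ the residual of the anchor at its start. Let $X'$ be the residual of the reading selected in Step 4. Then
\[
\Pr\{\textup{reject}\}\le2^{10}\frac XG+\frac1{16},\qquad
\E\bigl[X'\mathbf 1_{\textup{accept}}\bigr]\le\frac X{16}+2^{-18}G.
\]
\end{proposition}

\begin{proof}
Put $\tau:=\zeta/\Lambda$ and $K^*:=(1-\tau)z^*+\tau K$, so that $\nu_1(K^*)=\tau^d$. Consider interview $t$, and write $X_t$, $\Theta_t$ and $\sigma^{(t)}$ for its residual and its values of $\Theta$ and $\sigma$. Every $z\in K^*$ has $\|z-z^*\|_\infty\le\tau$. Therefore, by \eqref{I1},
\[
\sum_{j=0}^N|Y_j(z)-\ell_j(z^*)|\le\zeta+\bigl(\|\gamma\|_1+\|g-\gamma\|_1\bigr)\tau\le4\zeta.
\]
The functions $y\mapsto y+\kappa y_\pm$ are $2$-Lipschitz. Hence Lemma \ref{exchange} gives, for $z\in K^*$,
\begin{equation}\label{atopt}
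\sum_{j=0}^N\varphi_j(z)\le(2\zeta-X_t)+\kappa X+\kappa(X+X_t)+8\zeta\le-\frac{X_t}2+2\kappa X+10\zeta.
\end{equation}

We now estimate, from both sides, the number
\[
Z:=\int\exp\Bigl(-\sum_{t=1}^T\psi_t\Bigr)d\nu_1=\prod_{t=1}^T\int e^{-\psi_t}\,d\nu_t.
\]
Suppose that interview $t$ draws the index $j$. By \eqref{I2}, Lemma \ref{tilt} applies with $\beta=\eta/(q_j\Theta_t)$. It bounds the logarithm of the $t$-th factor by $-\kappa\eta\sigma_j/(16q_j\Theta_t)$. The index is drawn with probability $q_j$ after all other data of the interview are fixed, so
\begin{equation}\label{upperZ}
\E\ln Z\le-\eta\sum_{t=1}^T\E\,\frac{\kappa\sigma^{(t)}/16}{\Theta_t}.
\end{equation}
For the other side, restrict the integral to $K^*$ and apply Jensen's inequality. This gives $\ln Z\ge d\ln\tau-\sum_t\bar\psi_t$, where $\bar\psi_t$ is the average of $\psi_t$ over $K^*$. The set $K^*$ is not random, and the expectation of $\psi_t$ over the index is $\eta\sum_j\varphi_j/\Theta_t$. Thus \eqref{atopt} implies
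\begin{equation}\label{lowerZ}
\E\ln Z\ge d\ln\tau+\eta\sum_{t=1}^T\E\,\frac{X_t/2-2\kappa X-10\zeta}{\Theta_t}.
\end{equation}
Combine \eqref{upperZ} and \eqref{lowerZ}, divide by $\eta T$, and use $\Theta_t\ge G\ge\epsilon$. For the interview selected in Step 4, we find
\begin{equation}\label{regret}
\E\,\frac{\kappa\sigma/16+X'/2}{\Theta}\le\frac{2\kappa X}G+\frac{10\zeta}\epsilon+\frac{d\ln(1/\tau)}{\eta T}\le2^{-10}\frac XG+2^{-24}.
\end{equation}
Both terms in the numerator on the left are nonnegative.

If the round rejects, then \eqref{I3} gives $16\sigma\ge\Theta-16G>\Theta/2$, and so $\kappa\sigma/(16\Theta)\ge2^{-20}$. With \eqref{regret}, this proves the first claim. If the round accepts, then $X'/(2\Theta)\ge X'/(64G)$, which proves the second.
\end{proof}

A round can make the anchor worse, and the algorithm cannot observe this. The following potential function shows that adjusting $G$ repairs such mistakes.

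\begin{proposition}\label{ideal}
With probability at least $9/10$, the Factor-space Algorithm returns an acceptable solution.
\end{proposition}

\begin{proof}
For the current anchor and level, define
\[
\Psi:=\frac{2^{14}X}{\sqrt G}+\sqrt G,
\]
and let $\Psi'$ be its value after one more round. If that round rejects, then $\Psi'=2^{13}X/\sqrt G+2\sqrt G$. If it accepts, then $\Psi'\le2^{15}X'/\sqrt G+\sqrt G/2+\sqrt\epsilon$. By Proposition \ref{round}, conditionally on the past,
\begin{align*}
\E\Psi'&\le\frac{2^{13}X}{\sqrt G}+2\sqrt G\Bigl(2^{10}\frac XG+\frac1{16}\Bigr)+\frac{2^{15}}{\sqrt G}\Bigl(\frac X{16}+2^{-18}G\Bigr)+\frac{\sqrt G}2+\sqrt\epsilon\\
&=\frac34\Psi+\sqrt\epsilon.
\end{align*}
Initially $\Psi\le2^{16}\sqrt\Lambda$, by \eqref{residual}. After $R$ rounds, therefore, $\E\Psi\le5\sqrt\epsilon$. By Markov's inequality, $\Psi\le50\sqrt\epsilon$ with probability at least $9/10$. In that case $X\le2^{-14}\Psi^2<\epsilon/2$, and the claim follows from \eqref{shrink} and \eqref{residual}.
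\end{proof}

\subsection{Implementation by pairwise comparisons}\label{implement}
The interview \eqref{exact} would require all $r$ entries of $g$. We now give a much cheaper one. Put
\[
\delta:=\frac1{30(RT+1)},\qquad D:=\lceil\log_2N\rceil,\qquad\alpha:=\frac1{4D+2}.
\]
Let $M$ be the least odd integer with $M\ge32\alpha^{-2}\ln(4N/\delta)$, and put
\[
H:=\frac{Mr}\delta,\qquad\omega:=\min\Bigl\{\frac\zeta{3r},\frac{\alpha\epsilon}{2NH}\Bigr\}.
\]
Since $d,N\le r$, we have $D=O(L)$, $M=O(L^3)$ and $\ln(\Lambda/\omega)=O(L)$.

\subsubsection{Approximate trade-offs}
A reading is stored as a point at which the DM can be questioned, then or at any later time.

\begin{lemma}\label{measure}
Let $\mu\in K$ and $\rho:=\zeta/(2\Lambda)$. Draw $\tilde\mu$ uniformly from $\mu+[-\rho,\rho]^r$, and let $g$ be the almost surely unique subgradient of $f$ at $\tilde\mu$. Then $(\mu,g)$ is a reading. With probability at least $1-\delta$, the following holds for all $v\in\R^r$ simultaneously: $O(L)$ comparisons determine $\ip gv$ with error at most $\omega\|v\|_\infty$.
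\end{lemma}

\begin{proof}
Put $h:=\delta\omega\rho/(4r^2\Lambda)$. Since $rh\le\rho\le a/4$, all the points considered below lie in $[a/2,1-a/2]^r$. In particular $\|g\|_1\le\Lambda$. Replacing $\tilde\mu$ by $\mu$ in the subgradient inequality costs at most $2\Lambda\rho=\zeta$, so \eqref{reading} holds.

The function $B(v):=f(\tilde\mu+v)-f(\tilde\mu)-\ip gv$ is convex and nonnegative, and $B(0)=0$. Let $e_1,\ldots,e_r$ be the unit vectors and put $u:=rh$. If $\|v\|_\infty\le1$, then $hv$ is the average of the vectors $uv_ie_i$. Hence
\[
B(hv)\le\frac1r\sum_{i=1}^r\bigl(B(ue_i)+B(-ue_i)\bigr)=:\bar B.
\]
Fix all coordinates of $\tilde\mu$ except the $i$-th, and let $\phi$ be $f$ as a function of that coordinate. Almost everywhere, the $i$-th summand is
\[
\phi(\xi+u)-2\phi(\xi)+\phi(\xi-u)\le u\bigl(\phi'(\xi+u)-\phi'(\xi-u)\bigr),\qquad\xi:=\tilde\mu_i.
\]
Since $|\phi'|\le\Lambda$, the integral of the right side over the range of $\xi$ is at most $4u^2\Lambda$. That range has length $2\rho$. Thus $\E\bar B\le2u^2\Lambda/\rho=\delta h\omega/2$, and $\bar B\le h\omega/2$ with probability at least $1-\delta$.

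On this event, $(f(\tilde\mu+hv)-f(\tilde\mu))/h$ is within $\omega/2$ of $\ip gv$ whenever $\|v\|_\infty\le1$. This quotient lies in $[-\Lambda,\Lambda]$, and one comparison tests it against any given threshold. Bisection finds it to within $\omega/2$ using $O(\ln(\Lambda/\omega))$ comparisons. A general $v$ is handled by scaling.
\end{proof}

We call one such bisection a \emph{measurement}. Its outcome is a deterministic function of $\tilde\mu$ and $v$. We may therefore speak of the outcomes of measurements that are never performed.

\subsubsection{Sampling a group of driving factors}

\begin{proposition}\label{sample}
Suppose that the anchor was obtained as in Lemma \ref{measure}, and that the event of that lemma holds for it. After $d$ measurements, made once for this anchor, each interview can be carried out with $O(k+L^4)$ measurements. Except on an event of probability at most $3\delta$, which is determined before the index is drawn, conditions \eqref{I1}--\eqref{I3} are satisfied and the event of Lemma \ref{measure} holds for the new reading.
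\end{proposition}

\begin{proof}
Take the reading $(\mu,g)$ as in Lemma \ref{measure}. We assume that the event of that lemma holds, which excludes probability at most $\delta$.

\emph{The functions $Y_j$.} Let $v_1,\ldots,v_d$ be an orthonormal basis of the linear space parallel to $K$, and let $\hat\gamma_i$ be the measured value of $\ip\gamma{v_i}$. Put $Y_0(z):=\sum_i\hat\gamma_i\ip{v_i}{z-\mu}$. On $K$ we have $|Y_0-\ell_0|\le\omega\sqrt{dr}\le\omega r$. For $j\ge1$, define $Y_j$ by the formula for $\ell_j$, with $g_i$ and $\gamma_i$ replaced by their measured values. On $K$ we have $|Y_j-\ell_j|\le2\omega|J_j|$. These errors sum to at most $3\omega r\le\zeta$, so \eqref{I1} holds. If $\bar\sigma_j$ denotes the standard deviation of $\ell_j$ under $\nu$, then also
\begin{equation}\label{sigmas}
|\sigma_j-\bar\sigma_j|\le2\omega r\le G/N,\qquad j\in\{1,\ldots,N\}.
\end{equation}

\emph{Estimating sums of the $\bar\sigma_j$.} Let $\Sigma_j$ be the covariance matrix of $z_{J_j}$ under $\nu$. Define a random vector $C\in\R^r$ by
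\[
C_{J_j}:=\Sigma_j^{1/2}\xi_j/|\xi_j'|,
\]
where all $\xi_j\in\R^{J_j}$ and $\xi_j'\in\R$ are independent standard Gaussians. For $I\subseteq\{1,\ldots,N\}$, let $C[I]$ agree with $C$ on the groups in $I$ and vanish elsewhere. The variables $\ip{g-\gamma}{C[\{j\}]}$ are independent and Cauchy distributed, with scales $\bar\sigma_j$. Scales of independent Cauchy variables add, so $\ip{g-\gamma}{C[I]}$ is Cauchy with scale $\sum_{j\in I}\bar\sigma_j$.

Draw independent copies $C^1,\ldots,C^M$ of $C$, and put
\[
S(I):=\sum_{j\in I}\bar\sigma_j+\frac{|I|G}N,\qquad
\hat S(I):=\operatorname*{median}_{1\le l\le M}|\hat c_l(I)|+\frac{|I|G}N.
\]
Here $\hat c_l(I)$ is the difference of the measured values of $\ip g{C^l[I]}$ and $\ip\gamma{C^l[I]}$. Each entry of $C$ is Cauchy with scale at most $1$. Hence all $Mr$ entries have absolute value at most $H$, except with probability at most $Mr/H=\delta$. In that case the measurement errors change each median by at most $2\omega H\le\alpha G/N$.

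Fix a binary tree of depth $D$ whose leaves are $1,\ldots,N$, and identify each node with its set of leaves. There are fewer than $2N$ nodes. By Lemma \ref{median} and the choice of $M$, after excluding a further event of probability at most $\delta$, we have
\begin{equation}\label{nodes}
|\hat S(I)-S(I)|\le\alpha S(I)\qquad\text{for every node }I.
\end{equation}

\emph{Drawing the index.} Let $I_0$ be the root, and put $\Theta:=2\sigma_0+4\hat S(I_0)$. With probability $q_0:=1/2$, draw the index $0$. Otherwise walk from the root to a leaf, choosing each child with probability proportional to its value of $\hat S$. The probability $q_j$ of the leaf reached is one half of the product of the probabilities along the walk, so it is known exactly.

By \eqref{nodes}, the walk moves from $I$ to a child $I'$ with probability at least $(1-2\alpha)S(I')/S(I)$. Using \eqref{sigmas} and $(2D+1)\alpha=1/2$, we get, for $j\ge1$,
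\[
q_j\ge\frac12(1-2\alpha)^D(1-\alpha)\frac{S(\{j\})}{\hat S(I_0)}\ge\frac{S(\{j\})}{4\hat S(I_0)}\ge\frac{\sigma_j}\Theta.
\]
Also $q_0\Theta\ge\sigma_0$, so \eqref{I2} holds. Condition \eqref{I3} follows from
\[
G\le\hat S(I_0)\le\Theta\le2\sigma_0+6S(I_0)\le2\sigma_0+6\Bigl(\sum_{j=1}^N\sigma_j+2G\Bigr).
\]

We evaluate $\hat S$ at no more than $2D+1$ nodes, and we measure $Y_j$ only for the index drawn. This takes at most $2M(2D+1)+2k=O(k+L^4)$ measurements.
\end{proof}

\subsection{Convergence and optimality}
We can now prove the main result.

\begin{theorem}\label{main}
Under the assumptions of Section \ref{setup}, the Factor-space Algorithm, implemented as in Subsection \ref{implement}, asks the DM for at most
\[
O\bigl(d\,(k+L^4)\,L^3\bigr)
\]
comparisons, where $L=\ln(2r/\epsilon)$ and the constant is absolute. With probability at least $4/5$, it returns a weighted analytic center whose utility is at least $\max_QU-\epsilon V$. In particular, $O(kn\ln^7(m/\epsilon))$ comparisons suffice.
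\end{theorem}

\begin{proof}
There are $RT=O(dL^2)$ interviews, and at most $R$ anchors are used. Each measurement takes $O(L)$ comparisons. The count now follows from Proposition \ref{sample}. It is valid whether or not the exceptional events occur, since the procedure is well defined in either case.

By Lemma \ref{measure} and Proposition \ref{sample}, the probability that an exceptional event ever occurs is at most $3\delta(RT+1)=1/10$. Consider a second process that follows our implementation until the first exceptional event. Starting with the affected interview, it uses the exact interviews \eqref{exact}. Exceptional events are determined before the index is drawn, so every interview of the second process satisfies Definition \ref{interview}. By Proposition \ref{ideal}, that process succeeds with probability at least $9/10$. The two processes coincide with probability at least $9/10$.
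\end{proof}

\begin{remark}
Repeating the algorithm $l$ times, and keeping the best output by $l-1$ comparisons, reduces the failure probability to $5^{-l}$. Robust counterparts in the framework of Bertsimas and Sim \cite{BS}, as used in \cite[Section 3]{KMT}, only tighten the constraints of $\mathcal F$. Hence an acceptable output is, up to $\epsilon V$, at least as desirable to the DM as every solution of every such counterpart.
\end{remark}

A standard counting argument shows that the factor $d$ in Theorem \ref{main} cannot be avoided.

\begin{theorem}\label{lower}
Let $Q=[0,1]^d$, $k=1$, $V=1$ and $\epsilon<1/6$. Suppose that a randomized algorithm asks at most $q$ comparisons and, for every utility function satisfying our assumptions, returns an acceptable solution with probability at least $1/2$. Then
\[
q\ge d\log_2\frac1{6\epsilon}-1.
\]
\end{theorem}

\begin{proof}
Draw $v$ uniformly from $Q$ and put $U(z):=-\|z-v\|_1/d$. A fixed point $z$ is acceptable with probability at most $(2d\epsilon)^d/d!\le(6\epsilon)^d$. Once its random choices are fixed, the algorithm has at most $2^q$ possible outputs. Hence $2^q(6\epsilon)^d\ge1/2$.
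\end{proof}

\section{Illustrative examples}\label{examples}

\noindent\textbf{Example 1:} Let $s_1$ be the slack of the objective constraint. Suppose that the DM wants a protection level $\Delta_i$ against uncertainty in $b_i$, and assigns a cost $\lambda_i\ge0$ to each unit of shortfall:
\[
U(s)=s_1-\sum_{i=2}^m\lambda_i(\Delta_i-s_i)_+.
\]
Here $k=1$, $r=m$ and $d=n$. Specifying this model takes $2(m-1)$ numbers, and the general methods of Section \ref{intro} request $\tilde O(n^2)$. Theorem \ref{main} needs $\tilde O(n)$ yes/no answers. The same bound holds for arbitrary convex shortfall costs.

\medskip
\noindent\textbf{Example 2:} Consider a digraph with a source, a sink and $n$ further nodes. Its capacities $c_{uv}\in\{0,\ldots,W\}$ are unknown, and no arc joins the two terminals. Give each further node a variable $x_v\in[0,1]$, and fix the values $1$ at the source and $0$ at the sink. For every possible arc, the redundant constraint $x_v-x_u\le1$ has slack $z_{uv}=1+x_u-x_v$. Put
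\[
U(z):=-\sum_{(u,v)}c_{uv}(z_{uv}-1)_+,\qquad V:=(n+2)^2W,\qquad\epsilon:=\frac1{10V}.
\]
If $\xi$ is uniform on $(0,1)$, the cut $\{v:x_v>\xi\}$ has expected capacity $-U(z)$. For an acceptable $x$, this exceeds the minimum capacity by at most $1/10$. By integrality, the cut is then a minimum cut with probability at least $9/10$. Thus $O(n\ln^7(2nW))$ comparisons find a minimum cut with probability above $2/3$, although there are about $n^2$ unknown capacities.

The algorithm uses comparisons only to find differences of values of $U$ to inverse polynomial accuracy. If the arcs are divided between two parties with shared randomness, each can send its part of such a difference in $O(\ln(2nW))$ bits. They can therefore find a minimum cut with $\tilde O(n)$ bits of communication. The best earlier bound that we know of is $\tilde O(n^{3/2})$, obtained by an interior-point method for the more general minimum cost flow problem \cite{GJ}.

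\section{Open questions and conclusion}\label{con}

\subsection{Weaker forms of interaction}
The payment provides a common unit for supergradients at different points. The algorithm of \cite{KMT} needs only their directions, and so it also handles differentiable quasi-concave utility functions. Our proof does not extend to that class. It also assumes truthful answers about very small differences, and it does not apply when both alternatives must lie exactly in $Q$.

\subsection{Large groups and computation}
Theorem \ref{lower} establishes near optimality only for bounded $k$. We have not proved that the factor $k$ is necessary. We have also counted only the effort of the DM. The optimizer is assumed to compute means and covariances of log-concave measures exactly, just as the center of gravity is assumed to be available in \cite[Theorem 4.2]{KMT}. Our constants are far too large for direct practical use.

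\subsection{Conclusion}
For utility functions that are additive across groups of bounded size, we have shown the following.
\begin{enumerate}
\item The total number of driving factors need not be small, since it affects the length of the dialogue only through logarithmic factors.
\item Only $O(\ln(r/\epsilon))$ full supergradients are needed, and all questions can be reduced to pairwise comparisons.
\item Up to logarithmic factors, the whole dialogue is as short as a description of the solution.
\end{enumerate}

\appendix

\section{Probabilistic estimates}\label{app}

We use the following facts from \cite[Section 5]{LV}. An affine image of a log-concave random vector is log-concave. A real log-concave random variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and it satisfies $\Pr\{|Z|>t\}\le e^{1-t}$ for all $t\ge0$.

\begin{proof}[Proof of Lemma \ref{tilt}]
We may assume that $\sigma>0$. Put $Z:=Y/\sigma$ and $u:=\beta\sigma\le\kappa/1500$. The density bound gives $\E|Z|\ge1/4$, so $\E Z_+=\E Z_-\ge1/8$. The tail bound gives
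\[
\E\bigl[Z^2e^{|Z|/2}\bigr]\le\int_0^\infty\Bigl(2t+\frac{t^2}2\Bigr)e^{t/2}e^{1-t}\,dt=16e.
\]
Apply the inequality $e^{-y}\le1-y+\frac12y^2e^{|y|}$ to $y:=u(Z+\kappa Z_\pm)$. Since $|y|\le2u|Z|\le|Z|/2$, we obtain
\[
\E e^{-y}\le1-\frac{\kappa u}8+32e\,u^2\le1-\frac{\kappa u}{16}\le e^{-\kappa u/16}.\qedhere
\]
\end{proof}

The next lemma is the median estimate of \cite{Indyk}. We include the short proof to fix the constant.

\begin{lemma}\label{median}
Let $M$ be odd, let $Z_1,\ldots,Z_M$ be independent centered Cauchy variables with scale $\sigma\ge0$, and let $0<\alpha\le1/2$. With probability at least $1-2\exp(-M\alpha^2/32)$, the median of $|Z_1|,\ldots,|Z_M|$ is within $\alpha\sigma$ of $\sigma$.
\end{lemma}

\begin{proof}
We may assume that $\sigma=1$. The distribution function of $|Z_l|$ is $\frac2\pi\arctan t$. It equals $1/2$ at $t=1$, and its derivative is at least $1/8$ on $[0,2]$. So each of the events $|Z_l|<1-\alpha$ and $|Z_l|>1+\alpha$ has probability at most $1/2-\alpha/8$. By Hoeffding's inequality, each of them occurs for more than half of the indices with probability at most $\exp(-2M(\alpha/8)^2)$.
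\end{proof}

\end{document}
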